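# When Can a Prefix Teach a Lasting Skill? A Sharp Threshold in Attention Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrov, Torr and Bibi hypothesised that prefix-tuning brings out skills that a pretrained transformer already has, but cannot teach new ones. We determine when this holds for *lasting* skills. These are properties of an unbounded conversation, such as long-run accuracy, that no finite number of rounds affects. We consider decoder-only transformers of any depth, with bounded position encodings and locally Lipschitz blocks, that answer i.i.d. inputs by softmax sampling.

With standard attention, the hypothesis holds for all weights and all prefixes. If a prefix produces a lasting skill with positive probability, then so does the unprompted model, and text prompts produce it with probability arbitrarily close to one.

More generally, suppose that scores are scaled by the logarithm of the position $n$ so that, over a bounded family of prefixes, layer $l$ can favour a key by a factor $O(n^{\theta_l})$. The hypothesis holds for every such model if and only if $a=\prod_l(1-\theta_l)_+>1/2$. In that regime, text of length $m^{2/(2a-1)+o(1)}$ matches a prefix of length $m$ on any lasting skill, up to any fixed error. This exponent, which is 2 for standard attention, is optimal over the class. The matching examples are explicit transformers, with purpose-built position encodings when a layer after the first is scaled.

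## 1 Introduction

A frozen language model can be adapted through its context by a text prompt, by trained input embeddings (Lester et al., 2021), or by trained keys and values at every layer (Li & Liang, 2021). Petrov et al. (2024a) showed that a prefix leaves the relative attention of its own layer unchanged and only biases that layer's output. From this and from experiments, they proposed that context-based fine-tuning *elicits* skills and does not *teach* them. They drew consequences for forgetting, alignment and capability evaluation, and left open how far the proposal extends to large pretrained models.

Much of the later theory points the other way. Prefixes can make suitable transformers universal approximators (Wang et al., 2023; Petrov et al., 2024b), even with random weights (Hsu & Lai, 2026). Hence the hypothesis cannot hold for all models if one fixes the input length and lets the prefix grow.

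We take the limits in the other order. We fix a prefix, of any length, and ask which behaviours it can sustain as the conversation grows. The direct effect of a prompt is known to fade (Pasten et al., 2025). This does not answer the question, because the prefix shapes the early answers and the model keeps reading those answers. We address four questions in this setting.

1. **Can a prefix teach a lasting skill to a standard transformer?** No, whatever the depth and weights. Prefix-tuning, soft prompting and text prompting all reach exactly the lasting skills that the unprompted model shows with positive probability (Theorem 2). We assume nothing about pretraining.

2. **Does the same limitation apply to weight updates?** No. If the final features are bounded away from zero, almost every rank-one update of the output matrix produces a lasting skill that no prefix can (Proposition 1).

3. **What, then, do virtual tokens gain over text?** They save length, and the saving is at most quadratic up to logarithmic factors. For bounded prefixes, $\tilde O(m^2)$ tokens of in-context examples match $m$ virtual tokens (Theorem 3). No smaller exponent works for all models (Theorem 4).

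4. **What must change for a prefix to teach?** Attention must sharpen with length. Under logarithmic scaling, teaching by bounded prefixes is impossible for all models exactly when $a>1/2$ (Theorems 2 and 5). For $0<a<1/2$, we construct a soft prompt whose effect on the logits tends to zero but which at least doubles the long-run accuracy attainable with any text prompt.

## 2 Background

### 2.1 The transformer architecture

The vocabulary is finite. The embedding $\mathbf x_n^0$ is a bounded function of the token at position $n$ and of $n$. In layer $l\in\{1,\dots,L\}$, each head computes a query $\mathbf q_n$, a key $\mathbf k_n$ and a value $\mathbf v_n$ as locally Lipschitz functions of $\mathbf x_n^{l-1}$. Its scores, attention and output are

$$
s_{nj}=\mathbf q_n^\top R_{nj}\mathbf k_j,\qquad
A_{nj}=\frac{\omega_{n-j}\,e^{T_l(n)s_{nj}}}{\sum_{i\le n}\omega_{n-i}\,e^{T_l(n)s_{ni}}},\qquad
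\mathbf t_n=\sum_{j\le n}A_{nj}\mathbf v_j .
$$

The fixed matrices $R_{nj}$ have norm at most one, which covers rotary encodings. The weights satisfy $\omega_0>0$ and $\omega_0\ge\omega_1\ge\dots\ge0$, which covers full attention, sliding windows and ALiBi.

The inverse temperature is

$$T_l(n)=1+\gamma_l\log n,\qquad \gamma_l\ge0 .$$

We call the model **standard** if every $\gamma_l=0$. Positive $\gamma_l$ is the logarithmic scaling proposed for long contexts (Chiang & Cholak, 2022; Nakanishi, 2025).

The next state $\mathbf x_n^l$ is a locally Lipschitz function of $\mathbf x_n^{l-1}$ and the head outputs. This includes residual connections, the usual MLPs, and normalization with its stabilizing constant. The logits are $\mathbf y_n=U\mathbf h_n$, where $\mathbf h_n$ is a locally Lipschitz function of $\mathbf x_n^L$. Tokens are sampled from $\operatorname{softmax}(\mathbf y_n)$, with any positive sampling temperature absorbed into $U$.

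### 2.2 Prefixes, conversations and skills

**Prefixes.** A prefix $S$ of length $m$ specifies the keys and values of every head at positions $1,\dots,m$. Text prompts and soft prompts are special cases. We write $SZ$ for the prefix obtained by running the model on a text $Z$ after $S$.

A family $\mathcal S$ of prefixes is *admissible* if its keys and values have a common bound, it contains the empty prefix, and it is closed under appending text. Every single prefix lies in an admissible family (Appendix A.1). If the model normalizes before computing keys and values, then all soft prompts and all hidden-state prefixes, of any norm, lie in one such family.

**Sharpness.** A model and an admissible family have *sharpness* $\theta=(\theta_1,\dots,\theta_L)$ if

$$\gamma_l\,(s_{ni}-s_{nj})\le\theta_l\qquad(i,j\le n)$$

for every head of layer $l$, every $S\in\mathcal S$, and every position $n$ of any text following $S$. The *decay exponent* is

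$$a=\prod_{l=1}^L\max(1-\theta_l,\,0).$$

A standard model has $\theta=0$ and $a=1$ for every admissible family. If normalization of queries and keys ensures $|s_{nj}|\le\sigma$, one can take $\theta_l=2\sigma\gamma_l$.

**Conversations.** In each round, the user supplies $n_X\ge1$ tokens, drawn afresh from a fixed distribution, and the model samples $n_Y\ge1$ tokens. All earlier rounds stay in the context. A *transcript* is an infinite sequence of rounds.

A prefix takes the place of the first few rounds, so prefix and prompt lengths are multiples of $n_X+n_Y$ throughout. We allow a prefix to begin with masked slots. The convention therefore costs nothing for a standard model that sees only relative positions.

We write $P_S$ for the law of the transcript under $S$, with the replaced rounds filled by a fixed dummy. The unprompted law is $P$.

**Lasting skills.** A *lasting skill* is a measurable set $\mathcal K$ of transcripts whose membership is unaffected by changing finitely many rounds. In probabilistic terms, it is a tail event. Examples are "the long-run fraction of correctly sorted lists is at least 90%" and "a positive fraction of the answers are harmful". We say that $S$ **teaches** $\mathcal K$ if $P_S(\mathcal K)>0$ but $P(\mathcal K)=0$.

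## 3 The influence of a prefix decays with a product exponent

We start from the decomposition used by Petrov et al. (2024a) and He et al. (2022). Let $\alpha_n$ be the attention that position $n$ gives to the prefix. Then

$$\mathbf t_n=(1-\alpha_n)\,\bar{\mathbf t}_n+\alpha_n\,\hat{\mathbf t}_n, \tag{1}$$

where $\bar{\mathbf t}_n$ is the attention output over the content alone and $\hat{\mathbf t}_n$ is an average of prefix values.

**Deeper layers can relay the bias.** In the first layer, $\alpha_n=O(m/n^{1-\theta_1})$. Early positions therefore receive a much larger bias than late ones. The second layer can concentrate on the first $n^{1-\theta_2}$ positions and carry their bias forward to position $n$. Each further layer can do the same, so the exponents multiply. The next lemma shows that no mechanism does better, up to logarithmic factors.

Constants $C$ depend only on the model, $\mathcal S$ and $\theta$.

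**Lemma 1 (Influence of a prefix).** *Suppose $a>0$. Let $S,S'\in\mathcal S$ have length $m$ and be followed by the same text. Their logits at every position $n>m$ satisfy*

$$\|\mathbf y_n-\mathbf y'_n\|_\infty\le C\,(2+\log n)^{2L}\,\frac{m}{n^{a}} .$$

**Sampling responds to the square of the influence.** This bound is not summable in $n$, even when $a=1$. However, a change of $\delta$ in the logits costs only about $\delta^2$ in divergence, and the squares are summable when $a>1/2$.

**Theorem 1 (Prefixes of equal length give equivalent laws).** *Suppose $a>1/2$. Let $S,S'\in\mathcal S$ have length $m>0$, and let $Z$ be a possibly empty text such that $SZ$ has length $m'$. Put*

$$\mathcal E=C\,m^2\,(m')^{1-2a}\log^{4L}m' .$$

*Then every measurable set $\mathcal B$ of infinite transcripts satisfies*

$$P_{SZ}(\mathcal B)^2\le e^{\mathcal E}\,P_{S'Z}(\mathcal B),\qquad
|P_{SZ}(\mathcal B)-P_{S'Z}(\mathcal B)|\le\tfrac12\sqrt{e^{\mathcal E}-1}.$$

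Both results are proved in Appendix A.

## 4 Above the threshold, prefix-tuning can only elicit

**Theorem 2 (The lasting skills that a prefix can reach).** *Suppose $a>1/2$. For every lasting skill $\mathcal K$, the following are equivalent.*

1. *$P_S(\mathcal K)>0$ for some $S\in\mathcal S$.*
2. *The unprompted model has $P(\mathcal K)>0$.*
3. *$P_S(\mathcal K)>0$ for every $S\in\mathcal S$.*
4. *For every $\varepsilon>0$, some text prompt $W$ has $P_W(\mathcal K)\ge1-\varepsilon$.*
5. *For every $\varepsilon>0$ and length $m$, one text $Z$ has $P_{SZ}(\mathcal K)\ge1-\varepsilon$ for all $S\in\mathcal S$ of length $m$.*

*In particular, no prefix of any length or norm teaches a lasting skill to a standard model.*

*Proof.* The first rounds of an unprompted conversation act as a text prompt for the rest. Hence, for each length $m$,

$$P(\mathcal K)=\sum_{|W|=m}P(\text{the transcript begins with }W)\;P_W(\mathcal K).$$

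By Theorem 1, the numbers $P_S(\mathcal K)$ for $S\in\mathcal S$ of length $m$ are either all zero or all positive. They include the numbers $P_W(\mathcal K)$. Thus statements 1, 2 and 3 are equivalent.

Assume statement 2. By Lévy's zero–one law, the conditional probability of $\mathcal K$ given the first $k$ rounds tends to the indicator of $\mathcal K$ almost surely. So, for every sufficiently large length $m'$, some text $W$ of that length has $P_W(\mathcal K)\ge1-\varepsilon/2$. This gives statement 4.

Write $W=W_0Z$ with $|W_0|=m$. For large $m'$, Theorem 1 gives $|P_{SZ}(\mathcal K)-P_{W_0Z}(\mathcal K)|\le\varepsilon/2$ uniformly in $S$. This gives statement 5. Finally, each of statements 4 and 5 implies statement 1. ∎

The theorem gives a precise meaning to a latent skill: it is one that the pretrained model falls into by itself with positive probability. A prefix can change this probability greatly, as Theorem 4 will show. It cannot move it from zero or to zero.

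**A small weight update does teach.** The definition of a lasting skill does not rule out teaching by other means. A rank-one update (Hu et al., 2022) of arbitrarily small norm is enough.

**Proposition 1 (Rank-one updates teach).** *Suppose $a>1/2$ and $\|\mathbf h_n\|$ is bounded away from zero on text. Let $\mathbf e$ be a vector of logits whose entries are not all equal. For Lebesgue-almost every $\mathbf d$, there is a lasting skill that has probability one under the unprompted model with output matrix $U+\mathbf e\mathbf d^\top$, and probability zero under the original model with any $S\in\mathcal S$.*

The proof is in Appendix C.

## 5 Text prompts catch up at a polynomial cost

Theorem 2 does not say how long the text prompt must be or how to find it. Given a prefix, there is a simple procedure: let the prefixed model answer for a while, and use its answers as in-context examples.

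**Theorem 3 (From a prefix to in-context examples).** *Suppose $a>1/2$ and $0<\varepsilon<1$. For each length $m>0$ there is a length*

$$m\le m'\le C\,(m/\varepsilon)^{\frac{2}{2a-1}}\,\log^{\frac{4L}{2a-1}}(m/\varepsilon)$$

*with the following property. Let $S\in\mathcal S$ have length $m$, let $W_0$ be any text of length $m$, and let $Z$ be the rounds sampled under $S$ up to position $m'$. Then the laws of the entire conversation after position $m'$, under $S$ and under the random text prompt $W_0Z$, are within $\varepsilon$ in total variation.*

*Consequently, for every lasting skill $\mathcal K$, some text prompt $W$ of length $m'$ has $P_W(\mathcal K)\ge P_S(\mathcal K)-\varepsilon$.*

*Proof.* A length $m'$ of the stated order makes $\mathcal E\le\varepsilon^2$ in Theorem 1. Then $P_{SZ}$ and $P_{W_0Z}$ are within $\varepsilon$ for every $Z$, and averaging over $Z$ gives the first claim. For the second, the average of $P_{W_0Z}(\mathcal K)$ is at least $P_S(\mathcal K)-\varepsilon$, so some $Z$ does at least as well. ∎

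**No choice of text improves the exponent.** A prompt optimized for one skill might be expected to be much shorter than a sampled one. In the worst case it is not.

**Theorem 4 (The exponent is optimal).** *Let $\theta$ have $a>1/2$, let $p<2/(2a-1)$, and let $0<\varepsilon<1$. There are a model and an admissible family of sharpness $\theta$, and a user, with the following property. For every sufficiently large even $m$, there are a soft prompt $S\in\mathcal S$ of length $m$ and a lasting skill $\mathcal K$ such that*

$$P_S(\mathcal K)\ge1-\varepsilon,\qquad P_W(\mathcal K)\le\varepsilon\quad\text{for every text prompt }W\text{ of length at most }m^p .$$

For standard attention, the optimal exponent is therefore exactly 2. Petrov et al. (2024a) showed that a virtual token can select exponentially more finite completions than a text token. For lasting skills, the advantage in length is quadratic.

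## 6 At and below the threshold, a soft prompt can teach

**Theorem 5 (Teaching when $a\le1/2$).** *Let $\theta$ have $a\le1/2$, and let $0<\varepsilon<1$. There are a model and an admissible family of sharpness $\theta$, a user, a soft prompt $S\in\mathcal S$ and a lasting skill $\mathcal K$ such that*

$$P_S(\mathcal K)\ge1-\varepsilon,\qquad P_W(\mathcal K)=0\quad\text{for every text prompt }W,\text{ including the empty one.}$$

*If $a<1/2$, the skill can be taken to be long-run accuracy at least $1/2$, on a task where every text prompt gives long-run accuracy exactly $1/4$ almost surely.*

The models in Theorems 4 and 5 have two tokens, at most two heads per layer, linear projections and a ReLU MLP. They need no position encoding when $\theta_2=\dots=\theta_L=0$. Appendix B constructs them.

**One mechanism explains both the threshold and the exponent.** The model tracks the running mean of its answers. This mean drifts upward towards $1/2$, except at zero, where the drift vanishes. Sampling noise of size $n^{-1/2}$ always carries it past zero, whichever text it starts from.

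A soft prompt supplies an opposing bias of size about $m/n^a$. The bias holds the mean back for as long as it exceeds the noise. If $a>1/2$, this lasts until $n\approx m^{2/(2a-1)}$, and the delay remains visible in the rate of convergence. If $a<1/2$, it lasts forever.

**Fading influence is weaker than inability to teach.** Suppose every layer has the same sharpness $\vartheta$. By Lemma 1, the effect of a prefix on the logits tends to zero whenever $\vartheta<1$, at any depth. Teaching is ruled out for all models exactly when

$$\vartheta<1-2^{-1/L}\approx\frac{\log 2}{L}.$$

In a deep model, a small amount of length scaling is therefore enough to remove the guarantee.

## 7 Discussion and related works

**Expressiveness of prompting.** The universality results of Wang et al. (2023), Petrov et al. (2024b) and Hsu & Lai (2026) concern inputs of fixed length and are compatible with ours. Meyer et al. (2025) bound how much a bounded prompt can memorize. Theorem 2 instead identifies which long-run behaviours a given model can reach.

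**Fading context.** Hahn (2020) and Veličković et al. (2024) use the dispersion of softmax attention to prove limitations on long inputs. The closest predecessor of Lemma 1 is the continuity theorem of Pasten et al. (2025). It shows, for causal models with compact position encodings, that changing a small fraction of the earlier tokens barely changes the prediction. Yu et al. (2026) prove limitations of short hard prompts on long tasks. Xiang (2026) studies how models forget their prompts and which of a prompt's properties remain decodable from generated text. Theorem 5 shows that vanishing influence alone does not imply Theorem 2: the rate decides.

**Bayesian accounts.** Xie et al. (2022) and Wies et al. (2023) explain in-context learning as identification of a latent task, assuming that pretraining data come from a mixture. Genewein et al. (2025) note that the Bayesian theory does not fully cover soft prefixes. When $a>1/2$, Theorem 2 derives a reweighting description from the architecture alone. On lasting skills, $P_S$ is $P$ multiplied by a positive density.

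**Probabilistic sources.** The criterion of square-summability is due to Kakutani (1948), and to Kabanov, Liptser and Shiryaev (1977) for dependent sequences. Theorem 3 is a quantitative instance of the merging of opinions of Blackwell & Dubins (1962). The process in Appendix B is a perturbed generalized Pólya urn (Hill et al., 1980). Its bottleneck is a touchpoint, of the kind studied by Pemantle (1991).

**Implications for forgetting and alignment.** For $a>1/2$, three suggestions of Petrov et al. (2024a) become theorems about lasting skills. A prefix never erases one. A successful attack through an admissible prefix shows that the behaviour was already possible without it. A guard prefix can only mask such a behaviour, and statement 5 of Theorem 2 gives one text that defeats all admissible guards of a given length. Wolf et al. (2024) obtain related limits on alignment under a mixture assumption.

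**Limitations.** Our results concern unbounded conversations, and they leave room for a prefix to do a great deal in a short exchange. The constants can be exponential in the depth and the range of the scores, so we do not claim useful numerical bounds for deployed models.

Sampling is essential. Under greedy decoding, a vanishing bias can break the same tie forever. Truncated sampling and hard expert routing also fall outside our assumptions.

The threshold and the exponent are worst-case statements over models of a given sharpness. We do not claim that every model with $a\le1/2$ can be taught. It remains open whether the product formula is tight with rotary encodings alone.

## 8 Conclusion

For lasting skills under softmax sampling, the hypothesis that prefixes elicit and do not teach holds for every standard transformer in our setting. Under logarithmic attention scaling, it holds throughout a sharpness class exactly when $\prod_l(1-\theta_l)_+>1/2$. The same product gives the optimal exponent for replacing virtual tokens by text. Both facts come from comparing the bias that a prefix can relay through the layers with the noise of sampling.

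## A Bounding the influence of a prefix

### A.1 Attention on the oldest positions

Suppose the keys and values of the prefixes have a common bound. If the content states entering a layer are bounded, so are their queries, keys and values. Each head output is a convex combination of values, so the next states are bounded too. By induction on the layer, all states and scores are bounded, uniformly in the prefix, the text and the position.

In particular, a bounded set of prefixes stays bounded when closed under appending text. All locally Lipschitz maps in the model are Lipschitz on the bounded sets that occur. Let $D$ bound every difference $s_{ni}-s_{nj}$, and put $K=e^D$.

**Lemma 2.** *Let $0\le j_0<n$. Suppose that scores $(s_j)_{j_0<j\le n}$ satisfy $s_i-s_j\le D$ and $\gamma_l(s_i-s_j)\le\theta_l$. Let $A_j\propto\omega_{n-j}e^{T_l(n)s_j}$ be the resulting probabilities on $j_0<j\le n$, and put $\nu=n^{1-\theta_l}/K$. For $z\ge0$ and $0\le\lambda<1$,*

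$$\sum_{j\le z}A_j\le\frac z\nu,\qquad \sum_jA_j\,j^{-\lambda}\le\frac{\nu^{-\lambda}}{1-\lambda}.$$

*Proof.* The probabilities $\pi_j\propto\omega_{n-j}\mathbf 1[j>j_0]$ on $\{1,\dots,n\}$ are nondecreasing in $j$. Hence $\sum_{j\le z}\pi_j\le z/n$. The exponential factors differ by a ratio of at most $Kn^{\theta_l}$, so $A_j\le Kn^{\theta_l}\pi_j$. This proves the first bound.

That bound says that an index drawn from $A$ stochastically dominates a uniform variable on $[0,\nu]$. Averaging the nonincreasing function $z^{-\lambda}$ gives the second. ∎

### A.2 Proof of Lemma 1

Put $a_l=\prod_{i\le l}(1-\theta_i)$ and $\Lambda(n)=\max_lT_l(n)$. Let $d_l(n)$ be the distance between the two runs' states after layer $l$ at a position $n>m$. We show that, for every $b\in[1/2,1)$,

$$d_l(n)\le C_l\Big(\frac{\Lambda(n)}{1-b}\Big)^{l}\Big(\frac m{n^{a_l}}\Big)^{b}, \tag{2}$$

with $C_l$ independent of $b$, $m$ and $n$. The runs have the same text at the same positions, so $d_0=0$. Assume (2) for $l-1$, and fix a head of layer $l$.

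**The direct bias.** Apply Lemma 2 with $j_0$ equal to the number of masked slots. Since $a_l\le1-\theta_l$,

$$\alpha_n\le\min(1,m/\nu)\le(m/\nu)^b\le K(m/n^{a_l})^b .$$

By (1), each run has $\|\mathbf t_n-\bar{\mathbf t}_n\|\le C(m/n^{a_l})^b$.

**The relayed bias.** Interpolate linearly, with parameter $\tau\in[0,1]$, between the content scores and content values of the two runs. The interpolated scores satisfy the hypotheses of Lemma 2 with $j_0=m$. Writing $\Delta$ for differences between the runs,

$$\frac{d}{d\tau}\bar{\mathbf t}^{\,\tau}_n=\sum_{m<j\le n}A^\tau_j\Big[\Delta\mathbf v_j+T_l(n)\,\Delta s_{nj}\,(\mathbf v_j^\tau-\bar{\mathbf t}^{\,\tau}_n)\Big].$$

We have $\|\Delta\mathbf v_j\|\le Cd_{l-1}(j)$ and $|\Delta s_{nj}|\le C\big(d_{l-1}(n)+d_{l-1}(j)\big)$. Therefore

$$\|\bar{\mathbf t}_n-\bar{\mathbf t}'_n\|\le C\Lambda(n)\Big(d_{l-1}(n)+\sup_\tau\sum_jA_j^\tau\,d_{l-1}(j)\Big).$$

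Lemma 2 with $\lambda=a_{l-1}b$ gives

$$\sum_jA^\tau_j\Big(\frac m{j^{a_{l-1}}}\Big)^b\le\frac{K}{1-b}\Big(\frac m{n^{a_l}}\Big)^b .$$

Combine these bounds with the induction hypothesis, using $\Lambda(j)\le\Lambda(n)$ and $a_l\le a_{l-1}$. Since the state update is Lipschitz, (2) follows for $l$.

Finally, for a given $n$, take $b=1-1/(2+\log n)$. Then $(m/n^a)^b\le e\,m/n^a$ and $\Lambda(n)/(1-b)\le C(2+\log n)^2$. The logits are Lipschitz in the last state, which proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $\pi=\operatorname{softmax}(\mathbf y)$ and $\pi'=\operatorname{softmax}(\mathbf y')$, with $\|\mathbf y-\mathbf y'\|_\infty\le\delta$. Put

$$\Gamma(\lambda)=\log\sum_i\pi'_i\,e^{\lambda(y_i-y_i')}.$$

The derivative $\Gamma''$ is the variance of a variable in $[-\delta,\delta]$, so it is at most $\delta^2$. Hence

$$\sum_i\frac{\pi_i^2}{\pi_i'}=\exp\big(\Gamma(2)-2\Gamma(1)+\Gamma(0)\big)\le e^{\delta^2}.$$

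Let $M_N$ be the likelihood ratio of $P_{SZ}$ to $P_{S'Z}$ for the tokens up to position $N$. User tokens contribute a factor of one. Every sampled token uses logits from a position $n>m'$, since each round starts with user input.

The bound $\delta_n$ of Lemma 1 holds for every history. Conditioning on one token at a time therefore gives

$$\mathbb E_{S'Z}\,M_N^2\le\exp\Big(\sum_{n>m'}\delta_n^2\Big)\le e^{\mathcal E},$$

where the last step uses $2a>1$.

The martingale $M_N$ thus converges in $L^2$ to a limit $M$ with mean one and second moment at most $e^{\mathcal E}$. The measures $M\,dP_{S'Z}$ and $P_{SZ}$ agree on cylinder sets, so they are equal. The first inequality of the theorem is Cauchy–Schwarz. The second holds because the total variation distance is $\frac12\mathbb E|M-1|\le\frac12\sqrt{\mathbb EM^2-1}$. ∎

## B Constructing transformers that attain the bounds

Sharpness is an upper bound. If some $\theta_l\ge1$, we replace it by $3/4$, which keeps $a<1/2$. We may therefore assume that every $\theta_l<1$.

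The vocabulary is $\{+1,-1\}$, and $n_X=n_Y=1$. The user always enters $+1$, and the correct answer is its negation. We take $R_{nj}=I$ and $\omega\equiv1$. We set $\gamma_l=1$ if $\theta_l>0$, and $\gamma_l=0$ otherwise. A key with score $\theta_l$ then has weight $(en)^{\theta_l}$, and a key with score zero has weight one.

An embedding consists of a *sign*, a *flag* $u^0$, a constant coordinate, a bounded position code, and work coordinates set to zero. A text token has its own value as its sign and has flag zero. The soft prompt $S_m$ consists of $m$ virtual tokens with sign $1/2$ and flag one. The family $\mathcal S$ consists of the empty prefix and the $S_m$, each followed by arbitrary text. All scores in layer $l$ will lie in $\{0,\theta_l\}$, so the sharpness is $\theta$.

### B.1 Relaying the flag

One head of layer $l$ averages the coordinate $u^{l-1}$ and writes the result into a new coordinate $u^l$. Under any text prompt, all these coordinates are zero.

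**Lemma 3.** *For every $\xi>0$, one can choose the scores and position codes, and a constant $c_0>0$, so that under $S_m$, for all sufficiently large $m$ and all $n$,*

$$u_n^L\ge c_0\,n^{-\xi}\min(1,\,m/n^a).$$

*Proof.* Choose $\rho>1$ so that $\zeta=1-\rho^{-2}\le\xi/L$. We prove by induction that

$$u^l_n\ge c_l\,n^{-l\zeta}\min(1,m/n^{a_l})$$

for constants $0<c_l\le1$. For $n\le m$ we have $u_n^l=1$, so assume $n>m$. In particular, $n$ is large.

In layer 1, the score is $\theta_1$ times the key's flag. This gives

$$u_n^1=\frac{m(en)^{\theta_1}}{m(en)^{\theta_1}+n-m}\ge\tfrac12\min(1,m/n^{1-\theta_1}). \tag{3}$$

A later layer with $\theta_l=0$ attends uniformly. The bound persists because it is nonincreasing in the position.

For a later layer with $\theta_l>0$, define

$$B(j)=\lfloor\log_\rho\log(ej)\rfloor,\qquad s=1+\Big\lceil\log_\rho\frac1{1-\theta_l}\Big\rceil .$$

The position code includes the one-hot encoding of $B(j)$ modulo $s+1$. The score is $\theta_l$ on the set

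$$J=\{j\le n:\ B(n)-B(j)\equiv s \pmod{s+1}\}$$

and zero elsewhere. This score is bilinear in the two codes.

Every $j\in J$ has $B(j)\le B(n)-s$. Hence $\log(ej)<\rho^{1-s}\log(en)\le(1-\theta_l)\log(en)$, and so $j\le n^{1-\theta_l}$.

The set $J$ contains every $j$ with $B(j)=B(n)-s$. For large $n$, it follows that

$$|J|\ge\tfrac16\exp\big(\rho^{B(n)-s+1}\big)\ge\tfrac16(en)^{\rho^{-s}}\ge\tfrac16\,n^{(1-\theta_l)/\rho^2}.$$

The total weight of all keys is at most $n+(en)^{\theta_l}|J|\le(1+e)n$. So $J$ receives attention at least $n^{-\zeta}/24$. Applying the induction hypothesis at positions $j\le n^{1-\theta_l}$ completes the step. ∎

### B.2 The answer process

A second head in layer 1 averages the signs uniformly. Answers are sampled from odd positions $n$, which we index by the half-integers $k=n/2$. Define

$$\mu_k=2\cdot(\text{mean sign of positions }1,\dots,2k)-1\in[-3,1].$$

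Let $Y_k$ be the answer sampled from position $2k$. It is followed by the user's $+1$, so

$$\mu_{k+1}=\mu_k+\frac{Y_k-\mu_k}{k+1}. \tag{4}$$

Thus $k\mu_k$ has increments $Y_k$. Under $S_m$, it starts from $1/2$ at time $k=(m+1)/2$.

Fix $c\ge40$, and put

$$\beta=\operatorname{artanh}(1/2)-1/2\approx0.049,\qquad g(\mu)=\min(c|\mu|,\ \mu+\beta).$$

The function $g$ is piecewise linear, so the last ReLU MLP computes it exactly. Write $u_k=u^L_{2k}\ge0$, and give the tokens $\pm1$ the logits $\pm(g(\mu_k)-u_k)$. With $\mathbb E_k$ denoting expectation given the past,

$$\mathbb E_kY_k=\tanh\big(g(\mu_k)-u_k\big).$$

Define $f(\mu)=\tanh g(\mu)-\mu$ and $f_0(\mu)=\tanh(\mu+\beta)-\mu$. We use four elementary facts.

- $f_0$ is strictly decreasing, with $f_0(1/2)=0$ and $f_0'(1/2)=-1/4$.
- $f\le f_0$, with equality on $[1/4,1]$.
- $f>0$ on $[-3,1/2)\setminus\{0\}$. For positive $\mu$, this uses $\tanh(2\mu)>\mu$ on $(0,1/2]$.
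- For some $\delta\in(0,1/4)$, we have $f(\mu)\ge(c-2)|\mu|$ whenever $|\mu|\le\delta$.

**A statistic that records delay.** On $[-3,1]$, define

$$\psi(\mu)=(\tfrac12-\mu)\exp\int_{1/2}^{\mu}\Big(\frac1{\frac12-z}-\frac1{4f_0(z)}\Big)\,dz .$$

The singularity of the integrand is removable, so $\psi$ is smooth. It satisfies $\psi'f_0=-\psi/4$, $\psi'<0$ and $\psi(1/2)=0$.

Put $\Psi_k=k^{1/4}\psi(\mu_k)$. Taylor expansion of (4) gives

$$\Psi_{k+1}-\Psi_k=k^{-3/4}\psi'(\mu_k)\,(Y_k-\mathbb E_kY_k)+D_k+O(k^{-7/4}),$$

where

$$D_k=k^{-3/4}\psi'(\mu_k)\big(\mathbb E_kY_k-\tanh(\mu_k+\beta)\big)\ge0 .$$

Moreover, $D_k=0$ if $u_k=0$ and $\mu_k\ge1/4$.

From any time $k_0$ onward, the martingale terms have total variance $O(k_0^{-1/2})$, and the error terms sum to $O(k_0^{-3/4})$. By Doob's maximal inequality, given any history up to $k_0$, with probability $1-O(k_0^{-1/2})$,

$$\Big|\Psi_k-\Psi_j-\sum_{j\le i<k}D_i\Big|\le1\qquad\text{for all }k_0\le j\le k. \tag{5}$$

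### B.3 Text cannot hold the process back

**Lemma 4.** *Let $0<\eta\le1$ and $u\equiv0$. For all sufficiently large $k_0$, given any history up to $k_0$, with probability at least $1-40/(c\eta)$,*

$$\mu_k\to\tfrac12\qquad\text{and}\qquad\limsup_k\Psi_k\le\psi(\tfrac14)\,k_0^{(1+\eta)/4}.$$

*If $c\eta>40$, then $\mu_k\to1/2$ almost surely under every text prompt.*

*Proof.* Implicit constants may depend on $c$. Let $\tau$ be the first time $k\ge k_0$ with $\mu_k\ge2/5$.

**A function with positive drift.** Put $z_k=\sqrt{ck}\,\mu_k$ and $\varphi(z)=\operatorname{arsinh}(z-1)$. By (4),

$$z_{k+1}-z_k=\sqrt{c/k}\,(Y_k-\mu_k/2)+O(k^{-3/2}).$$

The first three derivatives of $\varphi$ are bounded. With $\sigma_k^2=\mathbb E_k(Y_k-\mu_k/2)^2$, we obtain

$$k\,\mathbb E_k[\varphi(z_{k+1})-\varphi(z_k)]=\sqrt{ck}\,\varphi'(z_k)\Big(f(\mu_k)+\frac{\mu_k}2\Big)+\frac c2\,\sigma_k^2\,\varphi''(z_k)+O(k^{-1/2}). \tag{6}$$

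Suppose first that $|\mu_k|\le\delta$. Then $\sigma_k^2\in[1/2,2]$ and $f(\mu_k)+\mu_k/2\ge c|\mu_k|/2$. Writing $z=z_k$, the two main terms of (6) sum to at least

$$\frac c2\left[\frac{|z|}{\sqrt{1+(z-1)^2}}+\frac{\sigma_k^2\,(1-z)}{(1+(z-1)^2)^{3/2}}\right].$$

The bracket is at least $1/8$, as three cases show.

- If $z\ge1$, the first term is at least $1$ and the second is at least $-4/(3\sqrt3)>-0.78$.
- If $z<1$ and $|z|\ge1/2$, the first term is at least $1/\sqrt{13}$ and the second is nonnegative.
- If $|z|<1/2$, the second term is at least $\sigma_k^2/4\ge1/8$.

So (6) is at least $c/20$ for large $k$.

Suppose next that $|\mu_k|>\delta$ and $\mu_k<2/5$. Then $\sqrt{ck}\,\varphi'(z_k)=|z_k|\varphi'(z_k)/|\mu_k|\le\sqrt2/\delta$, so (6) is bounded below by a constant. In this region, $f$ is also bounded below by a positive constant.

Put $\Phi_k=\varphi(z_k)+H\mu_k$, with $H$ a sufficiently large constant. The added term has drift $Hf(\mu_k)/(k+1)$, which is nonnegative before $\tau$. In both regions, we therefore have

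$$\mathbb E_k[\Phi_{k+1}-\Phi_k]\ge\frac c{20k}\qquad(k_0\le k<\tau).$$

**The escape time.** Let $k_1$ be the last time not exceeding $k_0^{1+\eta}$. Since $|\Phi_k|\le\frac12\log k+O(1)$, optional stopping at $\min(\tau,k_1)$ gives

$$\Pr(\tau>k_1)\,\frac c{20}\log\frac{k_1}{k_0}\le\frac32\log k_0+O(1).$$

Hence $\Pr(\tau>k_1)\le31/(c\eta)$ for large $k_0$. With probability at least $1-40/(c\eta)$, both $\tau\le k_1$ and (5) hold.

**After the escape.** On this event, we claim that $\mu_k\ge1/4$ for all $k\ge\tau$. If this holds at all times from $\tau$ to $k-1$, the corresponding $D_i$ vanish. Then, for large $k_0$,

$$\Psi_k\le\tau^{1/4}\psi(\tfrac25)+1\le\tau^{1/4}\psi(\tfrac14).$$

This forces $\mu_k\ge1/4$, which proves the claim and the bound on the limit superior. It also follows that $|\Psi_k-\Psi_\tau|\le1$ for all $k\ge\tau$. Thus $\psi(\mu_k)\to0$, and $\mu_k\to1/2$.

If $c\eta>40$, the conditional probability of $\{\mu_k\to1/2\}$ is bounded away from zero at all large times. By Lévy's zero–one law, this event has probability one. ∎

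### B.4 A soft prompt can hold the process back

**Lemma 5.** *Let $0<\xi<1/2$, and let $N\ge(m+1)/2$ be a half-integer or infinity. Suppose that, under $S_m$, we have $u_k\ge k^{\xi-1/2}$ for all $(m+1)/2\le k\le N$. With probability $1-o(1)$ as $m\to\infty$, uniformly in $N$,*

$$\mu_k\le k^{\xi-1/2}/c\qquad\text{for all these }k,$$

*and, if $N$ is finite, $\limsup_k\Psi_k>\psi(\tfrac14)N^{1/4}$.*

*Proof.* The walk $G_k=k\mu_k$ starts at $1/2$ and has steps $\pm1$. Whenever $k\le N$ and $0<G_k\le k^{1/2+\xi}/c$, we have $g(\mu_k)\le c\mu_k\le u_k$, and hence $\mathbb E_kY_k\le0$.

Suppose $k\le N$ is the first time with $G_k>k^{1/2+\xi}/c$. Let $j<k$ be the last earlier time with $G_j=1/2$. The drift is nonpositive from $j$ to $k-1$. For large $m$, this implies

$$\sum_{j\le i<k}(Y_i-\mathbb E_iY_i)\ge\frac{k^{1/2+\xi}}{2c}.$$

For fixed $j$ and $k$, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-k^{2\xi}/(8c^2))$. A union bound gives a total of at most

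$$\sum_{k\ge m/2}k\exp\big(-k^{2\xi}/(8c^2)\big)=o(1).$$

If $N$ is finite, then outside this event $\mu_N\le1/8$. By (5) and $D_i\ge0$, with probability $1-o(1)$ every $k\ge N$ has $\Psi_k\ge N^{1/4}\psi(1/8)-1$. For large $m$, this lower bound exceeds $N^{1/4}\psi(1/4)$. ∎

### B.5 Proofs of Theorem 4 and of Theorem 5 for $a<1/2$

Take $0<\xi<1/8$, $0<\eta\le1$ and $c=40/(\varepsilon\eta)$. By Lemma 3, there is $c'>0$ such that, for large $m$,

$$u_k\ge k^{\xi-1/2}\qquad\text{whenever }k>m/2\text{ and }k^{\,a-1/2+2\xi}\le c'm. \tag{7}$$

**The case $a<1/2$.** Choose $2\xi\le1/2-a$. For large $m$, condition (7) holds at all times. Lemma 5 with $N=\infty$ gives $\limsup\mu_k\le0$ with probability at least $1-\varepsilon$. On this event, the fraction of correct answers has limit inferior at least $1/2$.

Under every text prompt, Lemma 4 gives $\mu_k\to1/2$ almost surely. The fraction of correct answers then tends to $1/4$. This proves Theorem 5 for $a<1/2$. ∎

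**The case $a>1/2$.** Let $N$ be the largest half-integer not exceeding $(c'm)^{1/(a-1/2+2\xi)}$. The exponent exceeds one, so $N>m$ for large $m$. Define

$$\mathcal K=\Big\{\limsup_k\Psi_k>\psi(\tfrac14)N^{1/4}\Big\}.$$

Changing finitely many signs, including those of the prefix, changes $\mu_k$ by $O(1/k)$ and $\Psi_k$ by $O(k^{-3/4})$. Thus $\mathcal K$ is a lasting skill. By (7) and Lemma 5, $P_{S_m}(\mathcal K)\ge1-\varepsilon$ for large $m$.

Let $k_0$ be the largest half-integer not exceeding $N^{1/(1+\eta)}$. For any text prompt $W$ of length at most $k_0$, condition on the history up to time $k_0$. Lemma 4 gives $P_W(\mathcal K)\le\varepsilon$.

Finally, choose $\xi$ and $\eta$ so small that

$$\frac1{(1+\eta)(a-\frac12+2\xi)}>p .$$

Then $k_0\ge m^p$ for large $m$. This proves Theorem 4. ∎

### B.6 Proof of Theorem 5 for $a=1/2$

At the boundary, the loss of $n^{-\xi}$ in Lemma 3 is too large. We avoid it by relaying the flag only along a sparse sequence of scales.

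Choose integers $N_1\ge2$ and $N_{i+1}>4N_i^2$. Put

$$N_{L,i}=N_i,\qquad N_{l-1,i}=N_{l,i}^{\,1-\theta_l}\quad(2\le l\le L),\qquad I_{l,i}=[N_{l,i}/2,\ N_{l,i}].$$

Since $N_{1,i+1}\ge N_{i+1}^{1/2}$, every interval with index $i+1$ lies beyond $N_i$.

Layer 1 is as before. A later layer with $\theta_l=0$ copies $u^{l-1}$ into $u^l$ through its MLP. A later layer with $\theta_l>0$ gives score $\theta_l$ to the positions in $\bigcup_iI_{l-1,i}$ and score zero to all others. One bit of the position code marks these positions.

We claim that, under $S_2$ and for large $i$,

$$u_n^l\ge\tfrac12\,24^{1-l}N_i^{-1/2}\qquad(n\in I_{l,i}).$$

For $l=1$, this follows from (3), because $N_{1,i}^{1-\theta_1}=N_i^{1/2}$. Copying preserves the bound.

Now let $\theta_l>0$ and $n\in I_{l,i}$. For large $i$, the whole interval $I_{l-1,i}$ precedes $n$. Every marked position up to $n$ is at most $N_{l-1,i}$, so the total weight is at most $(1+e)N_{l,i}$. The interval $I_{l-1,i}$ has weight at least $(N_{l,i}/2)^{\theta_l}N_{l-1,i}/3\ge N_{l,i}/6$. It therefore receives attention at least $1/24$, which proves the claim.

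Give the tokens $\pm1$ the logits $\pm u_k$. Given the prompt, $u_k$ is deterministic, so the answers are independent with means $\tanh u_k$. The variables

$$\Xi_i=N_i^{-1/2}\sum_{k:\,2k\in I_{L,i}}Y_k$$

are independent and have variance at most one. For large $i$, their means are zero under any text prompt and at least a positive constant under $S_2$.

By Kolmogorov's strong law, the lasting skill

$$\mathcal K=\Big\{\liminf_{j\to\infty}\ \frac1j\sum_{i\le j}\Xi_i>0\Big\}$$

has probability zero under every text prompt and probability one under $S_2$. ∎

## C Rank-one updates

We prove Proposition 1. Let $Q$ be the unprompted law of the updated model. We consider only transcripts whose user inputs have positive probability. Sums and products run over positions from which a token is sampled.

**The change is not square-summable.** For a fixed transcript, the vectors $\mathbf d$ with $\sum_n(\mathbf d^\top\mathbf h_n)^2<\infty$ form a linear subspace. It is proper, because $\sum_n\|\mathbf h_n\|^2=\infty$. By Fubini's theorem, for almost every $\mathbf d$, the sum diverges $P$-almost surely. Fix such a $\mathbf d$.

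**The laws are singular.** Let $\pi$ and $\pi'$ be the original and updated next-token distributions at position $n$. Put $\lambda_n=\mathbf d^\top\mathbf h_n$ and $\Gamma(\lambda)=\log\sum_i\pi_i\exp(\lambda\mathbf e_i)$. The logits are bounded and $\mathbf e$ is not constant. Hence $\Gamma''\ge\kappa>0$ between $0$ and $\lambda_n$, with $\kappa$ independent of the history. It follows that

$$\chi_n:=\sum_i\sqrt{\pi_i\pi_i'}=\exp\big(\Gamma(\lambda_n/2)-\Gamma(\lambda_n)/2\big)\le e^{-\kappa\lambda_n^2/8}.$$

Let $M_N$ be the likelihood ratio of $Q$ to $P$ up to position $N$. Under $P$, the process $\sqrt{M_N}/\prod_{n<N}\chi_n$ is a nonnegative martingale, so it has a finite limit. The product tends to zero, so $M_N\to0$ almost surely under $P$.

Under $Q$, the process $1/M_N$ is a nonnegative martingale and also has a finite limit. Thus $\mathcal B=\{M_N\not\to0\}$ satisfies $P(\mathcal B)=0$ and $Q(\mathcal B)=1$.

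**A lasting skill separates them.** Let $\mathcal K$ consist of all transcripts that differ from a member of $\mathcal B$ in finitely many rounds. It is a lasting skill, and $Q(\mathcal K)=1$.

For each initial text $W$ of positive probability, let $\mathcal B_W$ be the set of transcripts that fall in $\mathcal B$ when their first $|W|$ tokens are replaced by $W$. Then $\mathcal K$ is the countable union of the sets $\mathcal B_W$.

Since $P(\mathcal B)=0$, we have $P_W(\mathcal B_W)=0$. By Theorem 1, $P_{W'}(\mathcal B_W)=0$ for every text $W'$ of the same length. Averaging over $W'$ gives $P(\mathcal B_W)=0$. Hence $P(\mathcal K)=0$, and Theorem 2 gives $P_S(\mathcal K)=0$ for every $S\in\mathcal S$. ∎
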